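\documentclass[a4paper, 12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{A short proof of the validity of the posterior Edgeworth expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Kolassa and Kuffner that a posterior density, standardized by its own mean and standard deviation, is approximated by its formal Edgeworth series with uniform error $O(n^{-k/2})$. We give an elementary proof for every $k$. Taylor's theorem expresses the density as a normal density times the exponential of a polynomial. A one-line recursion, derived from the heat equation, then shows both that the posterior cumulants have the required orders and that this approximation is the Edgeworth series. No Fourier inversion is performed, and no cumulant is calculated. Examples show that the hypotheses first printed with the theorem must be supplemented, and that none of our three conditions can be omitted.
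\end{abstract}

\section{Introduction}
\label{sec:intro}

An Edgeworth series corrects a normal approximation by means of Hermite polynomials, with weights built from the cumulants of the distribution being approximated. For a standardized sum of $n$ independent variables, the theory rests on two facts. Cumulants add, so the $j$th cumulant is of order $n^{-(j-2)/2}$. Characteristic functions multiply, so the error can be controlled by Fourier inversion. A posterior distribution is not the distribution of such a sum, and neither fact is available for it.

\citet{KK:2017} posed the problem of validating the series in this setting. Their main theorem asserts that the Edgeworth series formed from the exact posterior cumulants, truncated before the terms of order $n^{-k/2}$, approximates the standardized posterior density with uniform error $O(n^{-k/2})$. The argument has three stages. Posterior moments are expanded by Laplace's method. These expansions are converted to cumulants, and the cancellation of leading terms is checked for orders three, four and five. Finally the characteristic function is inverted, with separate estimates at low and high frequencies. The authors remark that they can obtain the cancellation only case by case.

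In this paper we keep the Taylor expansion behind the first stage and dispense with the other two. The posterior density is given explicitly, so Taylor's theorem already approximates it to the required accuracy by a normal density times a polynomial. All that remains is to recognize the polynomial, and this is a matter of algebra. The passage from such a density to its moment generating function is a Gaussian convolution, which solves the heat equation. Taking logarithms in that equation gives the cancellation at every order at once. The resulting proof is self-contained. It also gives the error bound in a weighted $L^1$ norm, so the expansion of the distribution function is immediate.

One qualification is needed. Read literally, the hypotheses printed in Theorem 1 of \citet{KK:2017} do not imply its conclusion. They omit the smoothness of the prior and the control of the tails which are assumed in Lemma 1 of that paper, and they ask for too few derivatives of the loglikelihood. We prove the entire conclusion under explicit conditions of this kind. We then show that the tail condition is necessary and that neither derivative count can be lowered. Throughout, we refer to the statements and proofs of the 2017 preprint; we have not compared them with the journal version \citep{KK:2020}.

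\section{Background}

\subsection{Posterior Expansions}

Expansions of the posterior about the maximum likelihood estimate were established by \citet{Johnson:1970}, and the validity of Laplace's method for posterior integrals was studied by \citet{KTK:1990}. \citet{Weng:2010} used Stein's identity to obtain a Hermite series with the same center. The coefficients of these expansions are not the posterior cumulants. \citet{WN:2023} give posterior cumulant expansions and Edgeworth--Cornish--Fisher expansions for smooth functions of a vector parameter. \citet{Katsevich:2026} approximate posteriors of growing dimension to any order by polynomial transformations of a normal vector.

As in \citet{KK:2017}, our expansions are analytic. The observations are the first $n$ terms of a fixed sequence $\bx$, and all probabilities are posterior probabilities.

\subsection{Formal Edgeworth Expansions and Gaussian Convolution}

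Let $\theta$ be a scalar parameter with posterior mean $\theta_0$ and posterior standard deviation $\sigma$. Write $g_n$ for the density and $\kappa_j$ for the cumulants of $\vartheta_n=(\theta-\theta_0)/\sigma$, so that $\kappa_1=0$ and $\kappa_2=1$. Let $\phi$ be the standard normal density, and define the Hermite polynomials by $\phi h_j=(-1)^j\phi^{(j)}$. For an integer $k\ge1$, the formal Edgeworth expansion is
\begin{equation}\label{eq:edge}
e_{k,n}(y)=\phi(y)\Bigg\{1+\sum_{m=1}^{k-1}\frac1{m!}
\sum_{\substack{j_1,\dots,j_m\ge3\\ \sum_i(j_i-2)<k}}
\frac{\kappa_{j_1}\cdots\kappa_{j_m}}{j_1!\cdots j_m!}\,h_{j_1+\dots+j_m}(y)\Bigg\}.
\end{equation}
It involves only $\kappa_3,\dots,\kappa_{k+1}$. For instance, $e_{3,n}=\phi\,\{1+\kappa_3h_3/6+\kappa_4h_4/24+\kappa_3^2h_6/72\}$.

For a polynomial $P$ and $s\ge0$, define
\[
T_sP(y)=\int P(y+s^{1/2}z)\phi(z)\,dz=\sum_{i\ge0}\frac{(s/2)^i}{i!}P^{(2i)}(y),\qquad T=T_1 .
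\]
Then $F=T_sP$ is a polynomial in $(s,y)$ which satisfies the heat equation $2\,\partial_sF=F''$, where primes denote derivatives in $y$. Completing the square gives
\begin{equation}\label{eq:mgf}
\int e^{ty}\phi(y)P(y)\,dy=e^{t^2/2}\,TP(t).
\end{equation}
Taking $P=h_j$ and integrating by parts $j$ times, we find $Th_j(t)=t^j$. Thus $T$ is invertible on polynomials, and its inverse replaces each power $t^j$ by $h_j$.

\section{Main results}
\label{sec:main}

Fix $k\ge1$ and a set $\mathcal A$ of data sequences. Let $\pi$ be a prior density, possibly improper, on $\Theta\subset\mathbb R$. Let $L_n=\exp(\ell_n)$ be the likelihood, measurable in $\theta$, with maximizer $\hat\theta$. The posterior density is proportional to
\[
r(\theta)=\frac{\pi(\theta)L_n(\theta)}{\pi(\hat\theta)L_n(\hat\theta)},
\]
which we take to be zero outside $\Theta$. We assume that there are positive constants $\delta,c,C,n_0$ such that, for all $n\ge n_0$ and $\bx\in\mathcal A$, the interval $I=[\hat\theta-\delta,\hat\theta+\delta]$ lies in $\Theta$ and the following conditions hold.
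\begin{enumerate}
\item[(C1)] On $I$, $\ell_n$ has $k+2$ derivatives, with $\ell_n''\le-cn$ and $|\ell_n^{(j)}|\le Cn$ for $2\le j\le k+2$.
\item[(C2)] On $I$, $\log\pi$ has $k$ derivatives, with $|(\log\pi)^{(j)}|\le C$ for $1\le j\le k$.
\item[(C3)] $\sup_{\theta\notin I}r(\theta)\le Cn^{-k/2}$ and $\int_{\theta\notin I}|\theta-\hat\theta|^{k+1}r(\theta)\,d\theta\le Cn^{-k-1}$.
\end{enumerate}
The posterior is then proper, with $k+1$ finite moments. In regular models the left sides in (C3) are exponentially small; see Remark~\ref{rem:suff}.

Put $\eps=n^{-1/2}$. All $O(\cdot)$ bounds refer to $n\to\infty$ and are uniform in $\bx\in\mathcal A$. Errors are measured in the norm
\[
\|f\|=\sup_y|f(y)|+\int(1+|y|)^{k+1}|f(y)|\,dy ,
\]
which controls a density together with its moments up to order $k+1$.

The polynomials below have bounded degree, and their coefficients are $O(1)$ functions of $(n,\bx)$. Write $P\equiv Q$ if every coefficient of $P-Q$ is $O(\eps^k)$. This relation is preserved by sums, products, differentiation, $T$ and $T^{-1}$, and it implies $\|\phi P-\phi Q\|=O(\eps^k)$. If the coefficients of $P$ are $O(\eps)$, then $P^k\equiv0$. For such $P$ the polynomials
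\[
\Exp P=\sum_{i=0}^{k-1}\frac{P^i}{i!},\qquad \Log(1+P)=-\sum_{i=1}^{k-1}\frac{(-P)^i}{i}
\]
therefore obey, up to $\equiv$, the identities of the formal exponential and logarithmic series. In particular, $\Exp$ and $\Log$ are mutually inverse, $\Exp$ turns sums into products, and $(\Exp P)'\equiv P'\Exp P$.

\subsection{Posterior Cumulants of Every Order}

Call a polynomial $\sum_j a_jy^j$ \emph{graded} if, for every $j\ge0$,
\[
a_j=O(\eps)\quad\text{and}\quad a_j=O(\eps^{j-2}).
\]
The first lemma says that the log density differs from that of a normal variable essentially by a graded polynomial. The next two transfer this property to the cumulant generating function.

\begin{lemma}\label{lem:taylor}
Under (C1)--(C3), $\|g_n-\phi\Exp W\|=O(\eps^k)$ for some graded polynomial $W$.
\end{lemma}

\begin{proof}
Let $\hat\sigma=\{-\ell_n''(\hat\theta)\}^{-1/2}$, which is of exact order $\eps$. We first prove the assertion for the density $g$ of $(\theta-\mu)/\tau$, for any center and scale satisfying
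\begin{equation}\label{eq:center}
\mu=\hat\theta+O(\eps^2),\qquad \tau=\hat\sigma\{1+O(\eps)\}.
\end{equation}
On the interval $J=\{y:\mu+\tau y\in I\}$, define $w$ by $r(\mu+\tau y)=\exp\{-y^2/2+w(y)\}$. Since $\ell_n'(\hat\theta)=0$, conditions (C1) and (C2) give
\[
\log r(\mu)=O(\eps^2),\qquad \tau\ell_n'(\mu)=O(\eps),\qquad \tau^2\ell_n''(\mu)=-1+O(\eps).
\]
Throughout $I$ they also give $\tau^j\ell_n^{(j)}=O(\eps^{j-2})$ for $3\le j\le k+2$, and $\tau^j(\log\pi)^{(j)}=O(\eps^j)$ for $1\le j\le k$. Expand $\ell_n$ to degree $k+1$ and $\log\pi$ to degree $k-1$ about $\mu$. This produces a graded polynomial $V$ such that, on $J$,
\[
|w-V|\le\eps^kB,\qquad |w|+|V|\le\eps B .
\]
Here $B$ stands for a constant times a fixed power of $1+|y|$, and may change from line to line.

On $I$ we have $\log r(\theta)\le C\delta-cn(\theta-\hat\theta)^2/2$. Hence $r(\mu+\tau y)=O(e^{-c'y^2})$ on $J$, for a constant $c'\in(0,1/2]$. The inequalities
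\[
\Big|e^w-\sum_{i<k}\frac{w^i}{i!}\Big|\le|w|^k\max(1,e^w),\qquad
|w^i-V^i|\le i\,|w-V|\,(|w|+|V|)^{i-1}
\]
now yield
\[
\big|r(\mu+\tau y)-e^{-y^2/2}\Exp V(y)\big|\le\eps^kBe^{-c'y^2},\qquad y\in J .
\]
For $y\notin J$ and $\theta=\mu+\tau y$, the quantity $1+|y|$ is of exact order $|\theta-\hat\theta|/\eps$, which exceeds $\delta/\eps$. On this set $e^{-y^2/2}\Exp V$ therefore contributes an exponentially small amount to the norm. By (C3), $r(\mu+\tau y)$ contributes $O(\eps^k)+O(\eps^{-k-2}n^{-k-1})=O(\eps^k)$.

Now $\phi(0)\,r(\mu+\tau y)=Zg(y)$ for a normalizing constant $Z$, and we have shown that $\|Zg-\phi\Exp V\|=O(\eps^k)$. Integrating gives $Z=1+O(\eps)$. So $W=V-\log Z$ is graded, $\Exp W\equiv Z^{-1}\Exp V$, and $\|g-\phi\Exp W\|=O(\eps^k)$.

It remains to see that $(\theta_0,\sigma)$ satisfies \eqref{eq:center}. The choice $(\mu,\tau)=(\hat\theta,\hat\sigma)$ does, and for it the bound just proved gives $\|g-\phi\|=O(\eps)$. Thus $(\theta-\hat\theta)/\hat\sigma$ has mean $O(\eps)$ and variance $1+O(\eps)$, as required.
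\end{proof}

\begin{lemma}\label{lem:heat}
If $W$ is graded, then $T\Exp W\equiv\Exp U$ for some graded polynomial $U$.
\end{lemma}

\begin{proof}
If $P=\sum a_iy^i$ and $Q=\sum b_ly^l$ are graded, then so are $P+Q$ and $P''$. So is $P'Q'$, because its coefficient of $y^j$ is a combination of the products $a_ib_l$ with $i+l=j+2$, and each of these is both $O(\eps)$ and $O(\eps^{i-2}\eps^{l-2})=O(\eps^{j-2})$.

Let $F=T_s\Exp W$. The coefficients of $F-1$ are $O(\eps)$, so we may form $G=\Log F=\sum_m s^mG_m(y)$, a finite sum with $G_0\equiv W$. Substitute $F\equiv\Exp G$ in the heat equation and multiply by $\Exp(-G)$. This gives $2\,\partial_sG\equiv G''+(G')^2$, that is,
\begin{equation}\label{eq:rec}
2(m+1)\,G_{m+1}\equiv G_m''+\sum_{i=0}^mG_i'\,G_{m-i}' .
\end{equation}
By induction, each $G_m$ is congruent to a graded polynomial. Let $U$ be the sum of these polynomials, and set $s=1$.
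\end{proof}

\begin{lemma}\label{lem:cum}
Under (C1)--(C3), $\kappa_j=O(n^{-(j-2)/2})$ for $3\le j\le k+1$. Moreover, the polynomial $W$ of Lemma~\ref{lem:taylor} satisfies $T\Exp W\equiv\Exp K$, where $K(t)=\sum_{j=3}^{k+1}\kappa_jt^j/j!$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:taylor}, the moments of $g_n$ and of $\phi\Exp W$ of orders $0,\dots,k+1$ are bounded, and they differ by $O(\eps^k)$. The former are generated by $e^{t^2/2+K(t)}$, by the definition of cumulants. The latter are generated by $e^{t^2/2}\,T\Exp W(t)$, by \eqref{eq:mgf}. Cancelling $e^{t^2/2}$ and applying Lemma~\ref{lem:heat}, we obtain
\[
e^{K(t)}\equiv\Exp U(t)\qquad\text{as power series, through degree $k+1$}.
\]
The constant terms give $U(0)\equiv0$. Taking formal logarithms then gives $K\equiv U$ through degree $k+1$. The higher coefficients of $K$ vanish, and those of $U$ are $O(\eps^k)$ because $U$ is graded. Hence $K\equiv U$ as polynomials, and both assertions follow.
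\end{proof}

\begin{remark}
If the conditions hold for every $k$, then $\kappa_j=O(n^{-(j-2)/2})$ for every $j\ge3$. The case $k=4$ uses six derivatives of the loglikelihood and covers $j=3,4,5$, as in Lemma 1 of \citet{KK:2017}.
\end{remark}

\subsection{Validity of the expansion for the posterior density}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and assume (C1)--(C3). Then $\|g_n-e_{k,n}\|=O(n^{-k/2})$. In particular, $g_n(y)-e_{k,n}(y)=O(n^{-k/2})$, uniformly in $y\in\mathbb R$ and $\bx\in\mathcal A$.
\end{theorem}

\begin{proof}
Write $e_{k,n}=\phi Q$. Since $Th_j=t^j$, formula \eqref{eq:edge} shows that $TQ$ is obtained from $\Exp K$ by deleting the products $\kappa_{j_1}\cdots\kappa_{j_m}$ with $\sum_i(j_i-2)\ge k$. By Lemma~\ref{lem:cum} these products are $O(\eps^k)$, and
\[
TQ\equiv\Exp K\equiv T\Exp W .
\]
Applying $T^{-1}$ gives $Q\equiv\Exp W$, and Lemma~\ref{lem:taylor} completes the proof.
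\end{proof}

\begin{remark}
If the constants in (C1)--(C3) can be chosen only locally uniformly in $\bx$, a finite cover gives uniformity over compact sets of data. This is the form in which \citet{KK:2017} state the result.
\end{remark}

\subsection{Validity of the expansion for the posterior distribution function}

Let $E_{k,n}(y)=\int_{-\infty}^ye_{k,n}(z)\,dz$. This is obtained from \eqref{eq:edge} by replacing the leading term $\phi$ by the normal distribution function $\Phi$, and each $\phi h_j$ by $-\phi h_{j-1}$.

\begin{theorem}
Under (C1)--(C3), $P(\vartheta_n\in S\mid\bx)=\int_Se_{k,n}(y)\,dy+O(n^{-k/2})$, uniformly over Borel sets $S$ and $\bx\in\mathcal A$. In particular, $E_{k,n}$ approximates the distribution function of $\vartheta_n$ with uniform error $O(n^{-k/2})$.
\end{theorem}

\begin{proof}
The error is at most $\int|g_n-e_{k,n}|\le\|g_n-e_{k,n}\|$.
\end{proof}

\section{Relationship to Existing Results}
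\label{sec:comparison}

The ingredients of the proof have precedents. Lemma~\ref{lem:taylor} is Laplace's method, as used by \citet{Johnson:1970}; the idea of expanding about the posterior mean appears in \citet{KK:2017}. The strategy of first obtaining some valid expansion, and then identifying it with the formal one through its moments, is that of \citet{BG:1978} for sampling distributions.

The degree count in Lemma~\ref{lem:heat} is of a classical type. Such counts are usually obtained by enumerating connected partitions; see \citet{LS:1959}, \citet{JM:1962} and \citet{McCullagh:1987}. A count in the opposite direction, from cumulants to the log density, is given by \citet{WN:2010}. Taking the logarithm of a solution of the heat equation is the transformation of \citet{Hopf:1950} and \citet{Cole:1951}. Replacing an enumeration of diagrams by an induction on the resulting equation is an idea of \citet{Polchinski:1984}; see \citet[\S 3.2]{BBD:2024} for the equation. What we add is the observation that this induction, carried out modulo $n^{-k/2}$, takes the place of both the cumulant calculations and the Fourier analysis in the posterior problem.

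Theorem~\ref{thm:main} and Lemma~\ref{lem:cum} give the conclusion of Theorem 1 of \citet{KK:2017}, once two misprints there are corrected. The standardized parameter is printed with an extra factor $n^{1/2}$, which would give it variance $n$, and the term $\kappa_3^2h_6/72$ is printed with a minus sign. The printed hypotheses are an absolutely continuous prior, a measurable likelihood with a unique global maximizer, a proper posterior with bounded density, and (C1) with $k$ derivatives in place of $k+2$. Lemma 1 of that paper further assumes a smooth log prior and a gap
\begin{equation}\label{eq:gap}
\ell_n(\theta)\le\ell_n(\hat\theta)-\gamma n\qquad(\theta\notin I),
\end{equation}
for some $\gamma>0$. The examples in \S~\ref{sec:counter} show that the printed hypotheses alone are insufficient. The next two remarks show that (C3) is a mild way to control the tails.

\begin{remark}\label{rem:suff}
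Assume \eqref{eq:gap}, and let $\rho(\theta)=\{\pi(\theta)/\pi(\hat\theta)\}\{L_n(\theta)/L_n(\hat\theta)\}^{1/2}$. Then $r\le e^{-\gamma n/2}\rho$ outside $I$. Hence (C3) holds whenever $\sup\rho$ and $\int|\theta-\hat\theta|^{k+1}\rho(\theta)\,d\theta$ grow at most polynomially in $n$. This covers every bounded prior with $k+1$ moments, provided $\hat\theta$ and $1/\pi(\hat\theta)$ are bounded. It also allows unbounded and improper priors.
\end{remark}

\begin{remark}
Condition (C3) is necessary whenever the posterior has its usual location and scale, meaning that $\theta_0-\hat\theta=O(\eps)$ and $\sigma$ is of exact order $\eps$. Indeed, suppose that the assertions of \citet{KK:2017} hold: $\sup|g_n-e_{k,n}|=O(\eps^k)$, and $\kappa_j=O(\eps^{j-2})$ for all $j\ge3$. The point $\hat y=(\hat\theta-\theta_0)/\sigma$ is bounded, so $g_n(\hat y)=\phi(\hat y)+O(\eps)$ is bounded away from zero. Also $r(\theta_0+\sigma y)=g_n(y)/g_n(\hat y)$. If $\theta_0+\sigma y\notin I$, then $|y|\ge c'/\eps$ for a constant $c'>0$, and there $e_{k,n}$ is exponentially small. This gives the first half of (C3). The integral in the second half is at most
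\[
O(\eps^{k+2})\int_{|y|\ge c'/\eps}|y|^{k+1}g_n(y)\,dy\le O(\eps^{2k+3})\,E(\vartheta_n^{2k+2}\mid\bx)=O(\eps^{2k+3}),
\]
because bounded cumulants give bounded moments.
\end{remark}

\section{Examples}

\subsection{The Binomial Model}

\citet{Weng:2010} and \citet{KK:2017} illustrate their expansions with $x$ successes in $n$ trials and a $\mathrm{Beta}(a,b)$ prior. They take $a=1/2$, so that the prior is unbounded. Let $a,b>0$ be arbitrary, and suppose that $\hat\theta=x/n$ stays in $[2\delta,1-2\delta]$. On all of $(0,1)$,
\[
\ell_n''(\theta)/n=-\hat\theta/\theta^2-(1-\hat\theta)/(1-\theta)^2\le-1 ,
\]
so \eqref{eq:gap} holds with $\gamma=\delta^2/2$. Since $I\subset[\delta,1-\delta]$, conditions (C1) and (C2) hold for every $k$. With $p=1/(2\delta)$ and $n\ge2p$,
\[
\{L_n(\theta)/L_n(\hat\theta)\}^{1/2}\le\{L_n(\theta)/L_n(\hat\theta)\}^{p/n}\le2^p\,\theta(1-\theta).
\]
Thus $\rho$ is bounded, and Remark~\ref{rem:suff} gives (C3). The expansion is therefore valid to every order, uniformly over such data.

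\subsection{Sharpness of the Conditions}
\label{sec:counter}

Each of the following three models satisfies the hypotheses printed in Theorem 1 of \citet{KK:2017}, and two of our three conditions. In each, the posterior is asymptotically normal and every cumulant in \eqref{eq:edge} has the proper order, yet the error is not $O(n^{-k/2})$. All observations are taken to be zero, so that $\hat\theta=0$, and $\delta=1/2$.

For (C1), take $f(x\mid\theta)\propto\exp\{-(x-\theta)^2/2-|x-\theta|^{\alpha}\}$ with $\alpha=k+3/2$, and a uniform prior on $[-1,1]$. Then $\ell_n/n$ has $k+1$ bounded derivatives. For (C2), take $N(\theta,1)$ observations and $\pi(\theta)\propto\exp(-|\theta|^{\alpha})$ on $[-1,1]$, with $\alpha=k-1/2$. Then $\log\pi$ has $k-1$ bounded derivatives.

In both models the density of $n^{1/2}\theta$ is proportional to $\phi(y)\exp(-\eta|y|^\alpha)$ on $|y|\le n^{1/2}$, where $\eta=\eps^{k-1/2}$. Its moments differ from the normal moments by $O(\eta)$. Hence $\theta_0=0$ by symmetry, $n\sigma^2=1+O(\eta)$, and $\kappa_j=O(\eta)$ for $j\ge3$. Uniformly for $|y|\le1$,
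\[
g_n(y)/\phi(y)=b_0+b_2y^2-\eta|y|^\alpha+O(\eta^2),
\]
where $b_0$ and $b_2$ do not depend on $y$. Now $e_{k,n}/\phi$ is a polynomial of degree at most $3k$. Since $\alpha$ is not an integer, $|y|^\alpha$ lies at a positive uniform distance on $[-1,1]$ from the finite-dimensional space of such polynomials. The error is therefore at least a constant multiple of $\eta$, which is not $O(\eps^k)$.

For (C3), take a uniform prior on $[-1,2)$ and $N(\nu(\theta),1)$ observations, where $\nu(\theta)=\theta$ for $\theta\le1$ and $\nu(\theta)=1/\{1-\log(2-\theta)\}$ for $1<\theta<2$. Then
\[
\int_1^2r(\theta)\,d\theta=\int_1^\infty\exp\{1-v-n/(2v^2)\}\,dv .
\]
Splitting the range at $v=n^{1/3}$ shows that this is smaller than every power of $1/n$. The same is then true of $\theta_0$, of $n\sigma^2-1$, and of every $\kappa_j$ with $j\ge3$. However, $r(\theta)\to1$ as $\theta\uparrow2$. So $g_n$ takes values close to $\phi(0)$ near $y=2n^{1/2}$, where $e_{k,n}$ is negligible, and the uniform error does not even tend to zero.

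\end{document}
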